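\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Tr}{Tr}

\title{Verified Synthetic Retraining under Arbitrary Designs:\\ Near-term Ascent and a Sharp Criterion for Long-term Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A verifier that screens synthetic data can keep a self-trained model from collapsing. For linear regression, Yi, Liu, Cheng and Xu proved that verified retraining converges to the verifier's knowledge center whenever the batch sizes $N_k$ tend to infinity, provided that the covariates repeat a fixed orthonormal basis. We determine what happens for general random covariates, where the verifier also changes the distribution of the inputs. In dimension $p\ge2$, retraining converges for every bounded design on which least squares is well defined if and only if $\sum_k1/N_k<\infty$. If the series diverges, there is a design on the unit sphere for which even an unbiased verifier sends the estimator to infinity, at any prescribed speed, with probability arbitrarily close to one. With one extra logarithm in the series, our analysis covers all such designs with finite variance, bounded or not, and all accept/reject rules. For regular designs, including Gaussian, spherical and centered log-concave ones, we prove a geometric mean squared error bound for batches of size at least a constant times $p$, from any starting point and for any width of the verifier's window.
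\end{abstract}

\section{Introduction}

Generative models are now often trained on data that earlier models produced. Repeating this process can accumulate errors, an effect known as \emph{model collapse} \citep{shumailov}. A common safeguard is to keep only the samples approved by a verifier.

\citet{yi} analyzed this safeguard in linear regression. Their verifier accepts a pair $(x,y)$ when $y$ lies in a window around $x^\top\theta_c$, where $\theta_c$ is its \emph{knowledge center}. Their long-term result (Theorem 4.1 there) gives $\rho<1$ such that
\begin{equation}\label{eq:yi}
\E\|\hat\theta^k-\theta_c\|^2\le\rho^{2k}\,\E\|\hat\theta^0-\theta_c\|^2+p\sigma^2\sum_{j<k}\frac{\rho^{2(k-j)-1}}{n_j}.
\end{equation}
It is proved for a block design that keeps exactly $n_j$ samples along each of $p$ orthonormal directions. The process then splits into $p$ scalar problems. They expect similar behavior from other reasonable designs and leave the proof open.

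The difficulty is that a verifier selects inputs as well as labels. When covariates are random and rejected pairs are discarded, the retained inputs are mostly those on which the model already agrees with the verifier. They carry little information in the direction of the current error, so the next estimate is noisiest in that direction. This feedback leads to our question:
\begin{quote}
\emph{For which designs and batch sizes does verified retraining still find the knowledge center?}
\end{quote}

\noindent\textbf{Our contributions.} Let $N_k$ be the number of verified samples in round $k$.
\begin{itemize}
\item \emph{What does one round achieve on an arbitrary design?} For bounded windows, the expected log acceptance rate rises by an explicit gain, less a cost $C/N_k$. The constant does not depend on the design or on the current model. For an arbitrary verifier, the cost grows only by logarithmic factors (Theorem~\ref{thm:one}).

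\item \emph{Is $N_k\to\infty$ still enough in the long run?} No. The exact condition for convergence on all bounded nondegenerate designs is $\sum_k1/N_k<\infty$ (Corollary~\ref{cor:iff}). Under this condition, the rate in \eqref{eq:yi} essentially persists (Theorem~\ref{thm:long}). Without it, the estimator can diverge arbitrarily fast (Theorem~\ref{thm:diverge}).

\item \emph{When does the full mean squared error bound survive?} It holds, with other constants, for all regular random designs, and its noise term has the optimal order (Theorem~\ref{thm:regular}). It holds unchanged for general fixed designs if rejected labels are redrawn (Proposition~\ref{prop:fixed}).
\end{itemize}

\subsection{Related Work}

\paragraph{Batch sizes and model collapse.}
Without filtering, recursive estimation behaves like a random walk, and summability of $1/N_k$ is the familiar condition that keeps its error bounded \citep{shumailov,xu}. The bound \eqref{eq:yi} suggests that verification removes the need for superlinear growth. We show that in the worst case over designs, exactly the same condition is needed.

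\paragraph{Filtering synthetic data.}
The closest work after \citet{yi} is that of \citet{sheen}. They study Gaussian covariates and a window of constant width centered at the truth, and they quantify how verification changes the covariance of the accepted inputs. In their iterative result, the initial error decays geometrically when the window is sufficiently narrow. We require neither Gaussian covariates nor a narrow or constant window. They also treat partial fine-tuning, fix the number of generated samples, and track the dependence on the window width, none of which we do. \citet{qiao} exhibit a different failure, in which biased selection collapses a learned covariance. In our divergence result the noise variance is fixed and the verifier may be unbiased.

\paragraph{Comparison with Monte Carlo EM.}
It is well known that refitting on accepted samples is an EM step for the acceptance probability \citep{dayan,peters}. \citet{fort} prove almost sure convergence of Monte Carlo EM under summability conditions on the batch sizes, for a variant stabilized by reinitializing iterates that leave compact sets. Our process has no such device, and its stability is the main issue. To prove stability we borrow the leverage weights of \citet{forster} and the maximum-volume bases of \citet{awerbuch}. For regular designs we use the eigenvalue bound of \citet{mourtada}.

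\section{Modeling Verifier-Based Synthetic Retraining: General Designs}\label{sec:model}

A model with parameter $\theta\in\R^p$ generates $x\sim\nu$ and $y=x^\top\theta+\xi$, where $\xi\sim\mathcal N(0,\sigma^2)$ is independent of $x$. We assume throughout that the design $\nu$ is \emph{nondegenerate}, meaning that it gives no mass to any hyperplane through the origin. This is exactly the condition under which ordinary least squares (OLS) on $N\ge p$ samples is almost surely unique \citep[Definition 1]{mourtada}. We write $\|\delta\|_G^2=\delta^\top G\delta$.

\paragraph{The verifier.}
A verifier is a measurable function $v(x,y)\in[0,1]$, the probability of accepting $(x,y)$. The \emph{acceptance rate} is
\[
A(\theta)=\E\,v(x,x^\top\theta+\xi).
\]
We assume that $A$ is positive at one point, and hence everywhere. Let $Q_\theta$ be the law of an accepted pair, and let $Q_\theta[f]$ denote the integral of $f$ under it. A \emph{window verifier} has
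\[
v(x,y)=\one\{|y-x^\top\theta_c|\le w(x)\},\qquad 0<w(x)<\infty .
\]
Its window is \emph{bounded} if $w(x)\le\bar w<\infty$ for $\nu$-almost every $x$. The verifier of \citet{yi} has $w(x)=r\|x\|+\sigma_c$, with $r\ge0$ and $\sigma_c>0$. For a number $w>0$, put
\[
\rho(w)=\sigma^{-2}\sup_{u\in\R}\Var\big(\xi\,\big|\,|u+\xi|\le w\big).
\]
The constant in \eqref{eq:yi} is $\rho(r+\sigma_c)$. Lemma~\ref{lem:gauss} shows that $\bar\rho:=\sup_{w\le\bar w}\rho(w)<1$.

\paragraph{Synthetic retraining.}
The initial estimator $\hat\theta^0$ is any random vector, for example OLS on real data with parameter $\theta^\star$. Fix a deterministic schedule $N_k\ge p$. Round $k$ generates pairs from $\hat\theta^k$ until $N_k$ have been accepted, and $\hat\theta^{k+1}$ is OLS on these pairs. Given the past, they are i.i.d.\ from $Q_{\hat\theta^k}$. As in \citet{yi}, samples are counted after verification and used for one round only.

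\section{On the Near-Term Improvement of the Acceptance Rate}

Fix a model $\theta$, and let $\theta'$ be OLS on $N$ samples from $Q_\theta$.

\subsection{Source of Improvement: Verification Gain against Synthetic Noise}

A change of measure gives
\begin{equation}\label{eq:ratio}
\frac{A(\theta')}{A(\theta)}=Q_\theta[e^{\ell}],\qquad
\ell(x,y)=\frac{(y-x^\top\theta)^2-(y-x^\top\theta')^2}{2\sigma^2}.
\end{equation}
If $\E\|x\|^2<\infty$, let $G(\theta)=Q_\theta[xx^\top]$, and let $M(\theta)=G(\theta)^{-1}Q_\theta[xy]$ be the update with infinitely many samples. Jensen's inequality and the Pythagorean identity yield the usual EM bound
\begin{equation}\label{eq:em}
2\sigma^2\log\frac{A(\theta')}{A(\theta)}\ \ge\
\underbrace{\|M(\theta)-\theta\|_{G(\theta)}^2}_{\text{verification gain}}
-\underbrace{\|\theta'-M(\theta)\|_{G(\theta)}^2}_{\text{synthetic noise}},
\end{equation}
which holds for every vector $\theta'$. On a general design the noise term can have infinite mean, because OLS may predict rare inputs very badly. The bound overcharges for these inputs: each can lose only its own share of the acceptance rate.

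\subsection{Characterizing One Round on an Arbitrary Design}

Discounting such inputs gives bounds that need no moment or anti-concentration assumption.

\begin{theorem}\label{thm:one}
Let $\nu$ be any nondegenerate design and let $\theta\in\R^p$.
\begin{enumerate}
\item[(a)] There is $C$, depending only on $p$, such that for every verifier and every $N\ge p+9$,
\[
\E\log\frac{A(\theta')}{A(\theta)}\ge-\frac CN\Big(\log N+\log\frac1{A(\theta)}\Big).
\]
\item[(b)] For a bounded window, there is $C$, depending only on $p$ and $\bar w/\sigma$, such that for $N\ge C$,
\[
\E\log\frac{A(\theta')}{A(\theta)}\ge\frac{(1-\bar\rho)^2}{16}\,d(\theta)-\frac CN,
\qquad d(\theta):=Q_\theta\Big[\min\Big\{\frac{(x^\top(\theta-\theta_c))^2}{\sigma^2},1\Big\}\Big].
\]
\end{enumerate}
\end{theorem}

All proofs are in Appendix~\ref{app:proofs}. Part (a) follows from a leave-one-out identity, and its logarithms are the price of a single influential sample with a large residual. Part (b) removes them by a dichotomy. If such samples are rare, the ordinary gain pays for them. Otherwise, several of them occur together with constant probability. OLS then corrects the model on inputs like these, and their acceptance probability rises exponentially.

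\section{When Iterative Retraining Converges to the Knowledge Center}

Summable costs in Theorem~\ref{thm:one} keep the acceptance rate away from zero. For a window verifier, this confines the estimator to a bounded set, where the verification gain can act.

\begin{theorem}\label{thm:long}
Let $\nu$ be any nondegenerate design.
\begin{enumerate}
\item[(a)] If the window is bounded and $\sum_k1/N_k<\infty$, then $\hat\theta^k\to\theta_c$ almost surely.
\item[(b)] Suppose that $\E\|x\|^2<\infty$ and $\sum_k(1+\log N_k)/N_k<\infty$. For every verifier, almost surely $A(\hat\theta^k)$ has a positive limit and all limit points of $(\hat\theta^k)$ are critical points of $A$. For every window verifier, bounded or not, $\hat\theta^k\to\theta_c$ almost surely.
\item[(c)] Consider a window verifier in case (a) or (b), with $\E\|x\|^2<\infty$. Put $G_c=G(\theta_c)$ and
\[
\rho_\nu^2=\max_{\delta\ne0}\frac{Q_{\theta_c}[\rho(w(x))^2(x^\top\delta)^2]}{Q_{\theta_c}[(x^\top\delta)^2]}<1 .
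\]
For all $\gamma\in(\rho_\nu^2,1)$ and $\varepsilon>0$, there are an event $\Omega$ with $\P(\Omega)\ge1-\varepsilon$ and a finite $C$ such that
\[
\E\big[\|\hat\theta^k-\theta_c\|_{G_c}^2\one_\Omega\big]\le C\gamma^k+2p\sigma^2\sum_{j<k}\frac{\gamma^{k-1-j}}{N_j}\qquad\text{for all }k.
\]
\end{enumerate}
\end{theorem}

For unit covariates and $w(x)=r\|x\|+\sigma_c$, the constant $\rho_\nu$ equals the $\rho$ of \eqref{eq:yi}. The next result shows that the condition in (a) cannot be weakened for any schedule.

\begin{theorem}\label{thm:diverge}
Let $p\ge2$, $w(x)=r\|x\|+\sigma_c$ and $\sum_k1/N_k=\infty$. For every law of $\hat\theta^0$, every $\varepsilon>0$ and every sequence $\tau_k>0$, there is a nondegenerate design on the unit sphere such that
\[
\P\big(\|\hat\theta^k-\theta_c\|\ge\tau_k\ \text{for all }k\ge1\big)\ge1-\varepsilon .
\]
\end{theorem}

The design spreads the first coordinate of $x$ over widely separated scales. OLS fits the first coefficient to the noise of the one sample at the largest scale. The verifier then rejects nearly all inputs at larger scales, so each round removes about a fraction $1/N_k$ of the remaining inputs. This happens even when $\theta_c=\theta^\star$. The two theorems immediately give our main conclusion.

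\begin{corollary}\label{cor:iff}
Let $p\ge2$ and $w(x)=r\|x\|+\sigma_c$, and fix the law of $\hat\theta^0$. The following are equivalent:
\begin{enumerate}
\item[(i)] $\sum_k1/N_k<\infty$;
\item[(ii)] $\hat\theta^k\to\theta_c$ almost surely for every nondegenerate design with bounded support;
\item[(iii)] $(\hat\theta^k)$ is bounded in probability for every nondegenerate design on the unit sphere.
\end{enumerate}
\end{corollary}

In particular, linearly growing batches do not suffice in general. They do suffice when the two-dimensional marginals of the design are well behaved, in a sense similar to that used by \citet{diakonikolas} for learning halfspaces. Let $p\ge2$, let $\Sigma=\E xx^\top$ be finite, and let $\kappa\ge1$. Call $(\nu,w)$ \emph{$\kappa$-regular} if $w\ge\sigma/\kappa$ and, for all orthonormal $e_1,e_2$, the vector $s=(e_1^\top\Sigma^{-1/2}x,\ e_2^\top\Sigma^{-1/2}x)$ has a density $f$ with
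\begin{equation}\label{eq:regular}
f(s)\ge\frac1\kappa\ \text{ for }\|s\|\le\frac1\kappa,\qquad
f(s)\,\E\big[(1+w(x)/\sigma)^{12}\,\big|\,s\big]\le\frac{\kappa}{(1+\|s\|)^{12}}\ \text{ on }\R^2 .
\end{equation}

\begin{theorem}\label{thm:regular}
Let $(\nu,w)$ be $\kappa$-regular. There are $c,C>0$ and $\gamma\in(0,1)$, depending only on $\kappa$, such that if $N_j\ge Cp$ for all $j$, then for all $k\ge1$,
\[
\frac{cp\sigma^2}{N_{k-1}}\le\E\|\hat\theta^k-\theta_c\|_\Sigma^2\le C\gamma^k\,\E\|\hat\theta^0-\theta_c\|_\Sigma^2+Cp\sigma^2\sum_{j<k}\frac{\gamma^{k-1-j}}{N_j}.
\]
\end{theorem}

Finally, the feedback disappears if inputs are never discarded. The following elementary extension of \eqref{eq:yi} shows that input selection is what causes Theorem~\ref{thm:diverge}.

\begin{proposition}\label{prop:fixed}
Suppose that round $k$ uses a fixed matrix $X_k$ with $N_k$ rows and $X_k^\top X_k=N_k\Sigma\succ0$, and redraws each label until a window verifier accepts it. Let $\rho$ be the supremum of $\rho(w(x))$ over all rows. Then
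\[
\E\|\hat\theta^k-\theta_c\|_\Sigma^2\le\rho^{2k}\,\E\|\hat\theta^0-\theta_c\|_\Sigma^2+p\sigma^2\sum_{j<k}\frac{\rho^{2(k-j)-1}}{N_j}.
\]
\end{proposition}

The block design has $\Sigma=I/p$ and $N_j=pn_j$, which gives back \eqref{eq:yi}.

\section{Examples}

\paragraph{Gaussian covariates.}
Let $x\sim\mathcal N(0,\Sigma)$ and $w(x)=r\|x\|+\sigma_c$. Then $f$ is the standard Gaussian density. Given $s$, the $L^{12}$ norm of $\|x\|$ is at most $C\sqrt{\Tr\Sigma}\,(1+\|s\|)$. Thus \eqref{eq:regular} holds, with $\kappa$ depending only on $\sigma_c/\sigma$ and $r\sqrt{\Tr\Sigma}/\sigma$. This covers the random design that \citet[Appendix D.1]{yi} examine by simulation.

\paragraph{Random directions.}
For the uniform law on the unit sphere with $p\ge4$, we have $f(s)=\frac{p-2}{2\pi p}(1-\|s\|^2/p)^{(p-4)/2}$ on $\|s\|^2<p$. Here $\kappa$ depends only on $(r+\sigma_c)/\sigma$.

\paragraph{Centered log-concave covariates.}
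The density $f$ is isotropic and log-concave. It is therefore at least $c$ on a disk of radius $c$ around the origin, and at most $Ce^{-c\|s\|}$, with universal constants \citep{lovasz,klivans}. So $\kappa$ is independent of the dimension when $w/\sigma$ is bounded above and below. For $w(x)=r\|x\|+\sigma_c$, exponential decay of the density of $x$ gives a finite $\kappa$.

\section{Discussion}

Convergence to the knowledge center does not depend on orthogonality, but the amount of synthetic data it requires depends on the design. Any diverging schedule of sufficiently large batches works for regular designs, while a guarantee for all bounded designs requires exactly $\sum_k1/N_k<\infty$. Redrawing rejected labels removes this difference.

Our results have limitations. For unbounded windows, a factor $\log N_k$ separates the sufficient condition from the necessary one, and we do not know whether it is needed. The constants in Theorem~\ref{thm:one} are not optimized in $p$, and the constant in Theorem~\ref{thm:long}(c) is not explicit. We count accepted samples, so a fixed budget of generated samples needs a separate analysis, as do nonlinear models.

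\appendix
\section*{Appendix}
Appendix~\ref{app:tools} collects the tools, and Appendix~\ref{app:proofs} proves the results. By translating and rescaling, we take $\sigma=1$ and, for window verifiers, $\theta_c=0$. The constants $c,C>0$ may change from line to line. They depend only on the quantities allowed in the statement being proved.

\section{Gaussian and Leave-One-Out Toolkit}\label{app:tools}

\subsection{The One-Dimensional Truncated Gaussian}

Let $Y$ have the law $\mathcal N(u,1)$ conditioned on $[-w,w]$. With $Z\sim\mathcal N(0,1)$, write
\[
a_w(u)=\P(|u+Z|\le w),\qquad T_w(u)=\E Y,\qquad F_w(u)=\log\frac{a_w(0)}{a_w(u)}.
\]
We drop the subscript when $w=w(x)$. The contraction of $T_w$ is the key observation of \citet{yi}. We need it uniformly in $w$.

\begin{lemma}\label{lem:gauss}
\begin{enumerate}
\item[(i)] $\sup_{0<w\le\bar w}\rho(w)<1$ for every finite $\bar w$.
\item[(ii)] $T_w(u)$ lies between $0$ and $\rho(w)u$, and $|T_w(u)|\le w$. Also $(1-\rho(w))u^2/2\le F_w(u)\le u^2/2$.
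\item[(iii)] $\E e^{s(Y-T_w(u))}\le e^{s^2/2}$ for all $s$. If $w\ge1/\kappa$ with $\kappa\ge1$, then $\Var Y\ge c\kappa^{-2}(1+|u|)^{-2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $f$ be the density of $Y$, so that $f'(y)=-(y-u)f(y)$ on $[-w,w]$.

(i) Integration by parts gives
\[
\Var Y=1-(w-T_w(u))f(w)-(w+T_w(u))f(-w)<1 .
\]
For $w\le1/2$, the variance is at most $1/4$. For $u>\bar w$, the variable $w-Y\ge0$ is stochastically smaller than an exponential variable of rate $u-\bar w$. By symmetry, the variance therefore tends to zero as $|u|\to\infty$, uniformly in $w\le\bar w$. Continuity on the remaining compact set of pairs $(u,w)$ proves (i).

(ii) The laws of $Y$ form an exponential family in $u$, with log-partition function $\log a_w(u)+u^2/2$. Hence $T_w'=\Var Y$ and $F_w''=1-\Var Y$. Integrate from $T_w(0)=F_w(0)=F_w'(0)=0$.

(iii) The first claim holds because the log-partition function has second derivative at most one. For the second, $[-w,w]$ contains an interval of length $1/(\kappa(1+|u|))$ with the mode of $f$ as an endpoint. On it $|f'/f|\le1+|u|$, so $\max f\le e\kappa(1+|u|)$. Any density satisfies $\Var Y\ge1/(12(\max f)^2)$.
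\end{proof}

Suppose that $X$ has rank $p$ and that the labels $y_i$ are independent with these laws, where $u_i=x_i^\top\theta$ and $w_i=w(x_i)$. Let $H$ be the projection onto the column space of $X$, with diagonal entries $h_i$, which sum to $p$. OLS satisfies $X\theta'=Hy$, so (ii) gives
\begin{equation}\label{eq:fixed}
\E\big[\|X\theta'\|^2\mid X\big]=\|H\,\E[y\mid X]\|^2+\sum_ih_i\Var(y_i\mid X)\le\sum_i\rho(w_i)^2u_i^2+p\max_i\rho(w_i).
\end{equation}

\subsection{Leverage Weights}

Let $Q$ be a law of $(x,y)$ with nondegenerate $x$-marginal. Given $N\ge p+9$ i.i.d.\ samples from $Q$, put
\[
S=\sum_{i\le N}x_ix_i^\top,\qquad t(x)=x^\top S^{-1}x,\qquad\omega(x)=(1+t(x))^{-2},\qquad m=Q[\omega].
\]
Here $Q[\cdot]$ integrates over a fresh pair with the sample held fixed. Since $\omega t\le1-\omega$, every vector $\delta$ satisfies
\begin{equation}\label{eq:cs}
Q[\omega\,(x^\top\delta)^2]\le(1-m)\|\delta\|_S^2 .
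\end{equation}

\begin{lemma}\label{lem:zeta}
The variable $\zeta=(1-m)/m$ satisfies $\|\zeta\|_{L^4}\le C/N$, where $C$ depends only on $p$.
\end{lemma}

\begin{proof}
It suffices to show that $\|1-m\|_{L^8}\le C/N$ and $\|1/m\|_{L^8}\le C$.

Let $h=t/(1+t)$, so that $1-\omega\le2h$. Draw fresh points $x_1',\dots,x_8'$, and put
\[
S_a=S+\sum_{j\le a}x_j'x_j'^\top,\qquad g_a=x_a'^\top S_a^{-1}x_a' .
\]
We have $xx^\top\preceq t(x)S$. So if $t(x_1')\le\dots\le t(x_8')$, then $S_a\preceq8(1+t(x_a'))S$ and $h(x_a')\le8g_a$. By symmetry,
\[
\E\,(Q[h])^8=\E\prod_ah(x_a')\le8!\,8^8\,\E\prod_ag_a=8!\,8^8\prod_{a=1}^8\frac p{N+a}.
\]
For the last equality, note that $g_2,\dots,g_8$ are symmetric in the first $N+1$ points, whose leverages sum to $p$. Thus $g_1$ can be replaced by $p/(N+1)$, then $g_2$ by $p/(N+2)$, and so on.

Next, among the $p$-element subsets $I$ of the sample, choose $I^*$ to maximize $|\det(x_i)_{i\in I}|$. Let $K_I=\{\sum_{i\in I}c_ix_i:|c_i|\le1\}$. By Cramer's rule, $K_{I^*}$ contains the whole sample. On $K_{I^*}$ we have $t\le p$, so $m\ge Q(K_{I^*})/(1+p)^2$. For a fixed $I$, the other $N-p$ points are independent of $K_I$. A union bound gives
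\[
\P\big(Q(K_{I^*})\le s\big)\le N^ps^{N-p}.
\]
Hence $\E\,Q(K_{I^*})^{-8}\le2^8+8N^p\int_0^{1/2}s^{N-p-9}\,ds\le C$.
\end{proof}

\begin{lemma}\label{lem:jensen}
Let $\lambda$ be a function of the sample and a fresh pair, with $\E\,Q[\omega|\lambda|]<\infty$. Suppose that $Q[\omega\lambda]\ge-B-(1-m)\Gamma$, for a constant $B\ge0$ and a random variable $\Gamma\ge0$. Then, with $C$ depending only on $p$,
\[
\E\log Q[e^\lambda]\ge\E\,Q[\omega\lambda]-\frac CN\Big(1+B+\frac{\|\Gamma\|_{L^2}}N\Big).
\]
\end{lemma}

\begin{proof}
Use $\omega\le1$ and apply Jensen's inequality to the probability measure $\omega Q/m$. Since $\log m\ge-\zeta$, $1/m=1+\zeta$ and $1-m\le\zeta$,
\[
\log Q[e^\lambda]\ge\log m+\frac{Q[\omega\lambda]}m\ge Q[\omega\lambda]-\zeta(1+B)-\zeta^2\Gamma .
\]
Take expectations and apply Cauchy--Schwarz and Lemma~\ref{lem:zeta}.
\end{proof}

To evaluate $\E\,Q[\omega\lambda]$, pool the sample and the fresh pair into $n=N+1$ points. Let $X$, $y$ and $H$ be their design matrix, label vector and projection, and put $D=\mathrm{diag}(h_i)$. A subscript $i$ means that point $i$ is treated as fresh and the others as the sample. In particular, $z_i$ is the prediction at $x_i$ of OLS fitted without point $i$. Exchangeability gives $n\,\E\,Q[\omega\lambda]=\E\sum_i\omega_i\lambda_i$, and the Sherman--Morrison formula gives
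\begin{equation}\label{eq:loo}
\omega_i=(1-h_i)^2,\qquad(1-h_i)z_i=((H-D)y)_i,\qquad(1-h_i)(y_i-z_i)=((I-H)y)_i .
\end{equation}

\section{Proofs of All Theorems}\label{app:proofs}

\subsection{One Round}

Write $Q=Q_\theta$, $R=A(\theta')/A(\theta)$, $u=x^\top\theta$, $z=x^\top\theta'$ and $\xi=y-u$. The $x$-marginal of $Q$ is absolutely continuous with respect to $\nu$, so it is nondegenerate. On the pooled sample, $(I-H)y=(I-H)\xi$. Thus \eqref{eq:loo} gives, for the function $\ell$ of \eqref{eq:ratio},
\begin{equation}\label{eq:key}
\sum_i\omega_i\ell_i=\frac12\sum_i(1-h_i)^2\xi_i^2-\frac12\|(I-H)\xi\|^2\ge\frac12\|H\xi\|^2-\sum_ih_i\xi_i^2 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:one}(a)]
Put $L=1+\log(1/A(\theta))$. Since $v\le1$, we have $Q[e^{\xi^2/4}]\le\sqrt2/A(\theta)$. It follows that $Q[\xi^4]\le CL^2$ and $\E\max_{i\le n}\xi_i^2\le4(L+\log n)$. By \eqref{eq:key},
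\[
\E\,Q[\omega\ell]\ge-4p(L+\log n)/n .
\]
Moreover, $-\xi^2-(z-u)^2\le\ell\le\xi^2/2$, and $\|\theta'-\theta\|_S^2\le\Gamma:=\sum_{i\le N}\xi_i^2$. By \eqref{eq:cs}, Lemma~\ref{lem:jensen} applies to $\ell$ with $B=Q[\xi^2]\le CL$ and $\|\Gamma\|_{L^2}\le CNL$. Together with \eqref{eq:ratio}, this proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}(b)]
Put
\[
b=1-\bar\rho,\qquad\beta=\max\{1,\bar w^2\},\qquad\varepsilon=\frac{b^2}{32p\beta},\qquad W=\sum_{i\le n}\min\{u_i^2,1\},\qquad\mu=\E W=n\,d(\theta).
\]
We must show that $n\,\E\log R\ge b^2\mu/16-C$.

\emph{Step 1: a general bound.}
Integrating out $y$ gives $R=Q[e^\lambda]$, where $\lambda=F(u)-F(z)$ and $e^\lambda=Q[e^\ell\mid x]$. Jensen's inequality and Lemma~\ref{lem:gauss} imply
\begin{equation}\label{eq:lambda}
\lambda\ge Q[\ell\mid x],\qquad\frac{bu^2-z^2}2\le\lambda\le\frac{u^2}2 .
\end{equation}
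Here $Q[u^2]\le2\beta+2Q[\xi^2]<\infty$ and $\|\theta'\|_S^2\le N\beta$. By \eqref{eq:cs}, Lemma~\ref{lem:jensen} applies to both $\lambda$ and $-z^2/2$, with $B=0$ and $\Gamma=N\beta$. Its error term is then $C/N$.

Both $H$ and $D$ lie between $0$ and $I$, so $\|H-D\|_{\rm op}\le1$. Also $\|H-D\|_F^2\le\|H\|_F^2=p$. Given $X$, the labels are independent, with variances at most one and squared means at most $\beta\min\{u_i^2,1\}$. By \eqref{eq:loo},
\begin{equation}\label{eq:z}
\E\Big[\sum_i\omega_iz_i^2\,\Big|\,X\Big]\le\beta W+p .
\end{equation}
Let $R_0=Q[e^{-z^2/2}]\le1$ and $R_1=Q[(e^{bu^2/2}-1)e^{-z^2/2}]\ge0$. By \eqref{eq:lambda}, $R\ge R_0+R_1\ge R_0(1+R_1)$. Lemma~\ref{lem:jensen} and \eqref{eq:z} now give
\begin{equation}\label{eq:base}
n\,\E\log R\ge-\beta\mu/2-C+n\,\E\log(1+R_1).
\end{equation}
This proves the claim if $\mu\le\mu_0$, for any constant $\mu_0$. Assume from now on that $\mu>\mu_0$, and let $\mathcal B=\{x:u^2>\varepsilon\mu\}$.

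\emph{Step 2: the case $nQ(\mathcal B)\le\varepsilon$.}
Let $\mathcal E$ be the event that $W\ge\mu/2$ and no pooled point lies in $\mathcal B$. Since $\Var W\le\mu$,
\[
\P(\mathcal E^c)\le\varepsilon+4/\mu,\qquad\E[W\one_{\mathcal E^c}]\le\varepsilon\mu+4+\sqrt\mu .
\]
The vector $u=X\theta$ lies in the range of $H$, and $u_i(u_i-T(u_i))\ge bu_i^2$. Taking the inner product with $u$ shows that $\|H\,\E[\xi\mid X]\|\ge b\|u\|$. Also $\E[\xi_i^2\mid X]\le1+u_i^2$. Since $z_i$ does not involve $y_i$, \eqref{eq:lambda} and \eqref{eq:key} give, on $\mathcal E$,
\[
\E\Big[\sum_i\omega_i\lambda_i\,\Big|\,X\Big]\ge\E\Big[\sum_i\omega_i\ell_i\,\Big|\,X\Big]\ge\frac{b^2\mu}4-p(1+\varepsilon\mu)\ge\frac{b^2\mu}8-p .
\]
On $\mathcal E^c$, the left side is at least $-(\beta W+p)/2$, by \eqref{eq:lambda} and \eqref{eq:z}. By Lemma~\ref{lem:jensen} and the choice of $\varepsilon$,
\[
n\,\E\log R\ge(1-\varepsilon)\frac{b^2\mu}8-\frac\beta2(\varepsilon\mu+\sqrt\mu)-C\ge\frac{b^2\mu}{16}-C .
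\]

\emph{Step 3: the case $nQ(\mathcal B)>\varepsilon$.}
Put $\pi=\varepsilon/n$ and $Q_1=Q(\cdot\mid\mathcal B)$. Then $Q=\pi Q_1+(1-\pi)Q_2$ for a probability measure $Q_2\le2Q$. All three measures have the same conditional law of $y$ given $x$. Let $q=Q_1(z^2\le b\varepsilon\mu/2)$, which is a function of the sample. Then $R_1\ge q\pi(e^{b\varepsilon\mu/4}-1)$, and concavity gives
\begin{equation}\label{eq:gain}
\log(1+R_1)\ge q\log\big(1+\pi(e^{b\varepsilon\mu/4}-1)\big).
\end{equation}

We bound $\E q$ from below. Mark each training point by its mixture component, and fix an integer $K\ge2$. If $N\ge K$, the probability that exactly $K-1$ points come from $Q_1$ is at least $(\varepsilon/2K)^K$. Condition on such a marking, and draw the fresh point, numbered $n$, from $Q_1$. The $K$ points from $Q_1$ are now exchangeable, the conditional mean of $W$ is at most $K+2\mu$, and \eqref{eq:z} still holds. Under this conditioning,
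\[
\E h_n\le\frac pK,\qquad\E[\omega_nz_n^2]\le\frac{\beta(K+2\mu)+p}K .
\]
Since $\omega_n\ge1/4$ when $h_n\le1/2$, Markov's inequality gives
\[
\P\big(z_n^2>b\varepsilon\mu/2\big)\le\frac{2p}K+\frac{8(\beta(K+2\mu)+p)}{Kb\varepsilon\mu}\le\frac12,
\]
once the constants $K$ and $\mu_0$ are large enough. So, unconditionally, $\E q\ge q_0:=\frac12(\varepsilon/2K)^K$.

Let $\Lambda=2\beta/q_0$. Enlarge $\mu_0$ so that $\varepsilon(e^{b\varepsilon\mu/4}-1)\ge e^\Lambda\mu$ whenever $\mu>\mu_0$. As $\mu\le n$, convexity gives $e^{\Lambda\mu/n}\le1+e^\Lambda\mu/n$. The logarithm on the right of \eqref{eq:gain} is therefore at least $\Lambda\mu/n$. Hence $n\,\E\log(1+R_1)\ge2\beta\mu$, and \eqref{eq:base} gives $n\,\E\log R\ge\mu-C$.
\end{proof}

\subsection{Convergence on Every Design}

We use the theorem of \citet{robbins}. Let $L_k$ and $\delta_k$ be nonnegative and adapted, with
\[
\E[L_{k+1}\mid\mathcal F_k]\le(1+\alpha_k)L_k+\alpha_k'-\delta_k
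\]
for summable nonnegative constants $\alpha_k,\alpha_k'$. Then almost surely $L_k$ has a finite limit and $\sum_k\delta_k<\infty$.

\begin{proof}[Proof of Theorem~\ref{thm:long}]
Let $\mathcal F_k$ be the history up to $\hat\theta^k$, and let $L_k=-\log A(\hat\theta^k)\ge0$. In all cases $N_k\to\infty$, so Theorem~\ref{thm:one} applies from some deterministic round onward.

For a window verifier, $A(\theta)\to0$ as $\|\theta\|\to\infty$. Indeed, along a subsequence $\theta/\|\theta\|$ converges. By nondegeneracy, $|x^\top\theta|\to\infty$ along it for $\nu$-almost every $x$, and dominated convergence applies. So $(\hat\theta^k)$ is bounded whenever $(L_k)$ is.

(a) By Theorem~\ref{thm:one}(b) and the Robbins--Siegmund theorem, almost surely $L_k$ converges and $d(\hat\theta^k)\to0$. The function $d$ is continuous and vanishes only at $0$. Since $(\hat\theta^k)$ is bounded, it converges to $0$.

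(b) By Theorem~\ref{thm:one}(a) and the Robbins--Siegmund theorem, $L_k$ has a finite limit almost surely. By dominated convergence, $G$ and $M$ are continuous, and
\[
\nabla\log A(\theta)=Q_\theta[x\xi]=G(\theta)(M(\theta)-\theta),\qquad G(\theta)\succ0 .
\]
Let $\mathcal K$ be a compact set with no critical point of $A$. On $\mathcal K$, the verification gain in \eqref{eq:em} is at least $4\delta$ for some $\delta>0$. For $\theta\in\mathcal K$, the law of $(x,\xi)$ under $Q_\theta$ has density at most $1/\min_{\mathcal K}A$ with respect to $\nu\otimes\mathcal N(0,1)$. So $xx^\top$ and $x\xi$ are uniformly integrable under these laws. The weak law of large numbers then gives $\theta'-M(\theta)\to0$ in probability as $N\to\infty$, uniformly on $\mathcal K$. By \eqref{eq:em}, for large $k$,
\[
\P(L_{k+1}\le L_k-\delta\mid\mathcal F_k)\ge\tfrac12\one\{\hat\theta^k\in\mathcal K\}.
\]
Since $L_k$ converges, L\'evy's conditional Borel--Cantelli lemma shows that $\mathcal K$ is visited finitely often. The interiors of countably many such sets cover all noncritical points, so every limit point is critical.

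For a window verifier and $\theta\ne0$, we have $\theta^\top\nabla\log A(\theta)=-Q_\theta[u(u-T(u))]<0$. The bounded sequence $(\hat\theta^k)$ therefore converges to $0$.

(c) We have $\rho_\nu<1$ because $\rho(w(x))<1$ for each $x$ and the unit sphere is compact. Choose $\eta\in(0,1/2)$ with $(\rho_\nu^2+\eta)/(1-\eta)\le\gamma$. By continuity, there are a number $B$ and a bounded neighborhood $\mathcal U$ of $0$ such that, for $\theta\in\mathcal U$,
\[
Q_\theta[\rho(w(x))^2xx^\top]\preceq(\rho_\nu^2+\eta)G_c,\qquad Q_\theta[xx^\top\one\{\|x\|\le B\}]\succeq(1-\eta/2)G_c .
\]
Let $\hat G_k$ be the average of $xx^\top$ over the batch of round $k$, and let
\[
\mathcal E_k=\{\hat\theta^k\in\mathcal U,\ \hat G_k\succeq(1-\eta)G_c\}.
\]
Chebyshev's inequality for the truncated matrices gives $\P(\{\hat\theta^k\in\mathcal U\}\setminus\mathcal E_k)\le C/N_k$. These probabilities are summable and $\hat\theta^k\to0$. Hence $\P(\bigcap_{k\ge k_0}\mathcal E_k)\ge1-\varepsilon/2$ for some $k_0$.

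For $k\ge k_0$, let $s_k$ be the integral of $\|\hat\theta^k\|_{G_c}^2$ over $\{\hat\theta^{k_0}\in\mathcal U\}\cap\bigcap_{k_0\le j<k}\mathcal E_j$. On $\{\hat\theta^k\in\mathcal U\}$, \eqref{eq:fixed} gives
\[
\E\big[\|\hat\theta^{k+1}\|_{\hat G_k}^2\mid\mathcal F_k\big]\le(\rho_\nu^2+\eta)\|\hat\theta^k\|_{G_c}^2+p/N_k .
\]
Therefore $s_{k+1}\le\gamma s_k+2p/N_k$, and $s_{k_0}$ is finite. Take $\Omega=\bigcap_{k\ge k_0}\mathcal E_k\cap\{\max_{k\le k_0}\|\hat\theta^k\|\le B'\}$ with $B'$ large, and iterate the inequality.
\end{proof}

\subsection{Divergence}

Let $U$ be uniform on $(0,1)$, and let $g$ be independent and uniform on the unit sphere $\mathbb S$ of $\R^{p-1}$. For a continuous, strictly increasing $\psi:(0,1]\to(0,1)$, consider the design
\[
x=\big(\psi(U),\ \sqrt{1-\psi(U)^2}\,g\big).
\]
It lies on the unit sphere, so the window is the constant $w=r+\sigma_c$. Write $\theta=(\theta_1,\theta_{-1})$. For $\theta\ne0$ and almost every $g$, at most one value of $U$ solves $x^\top\theta=0$. The design is thus nondegenerate.

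For $K\ge1$, call a pair $(s,\theta)$ \emph{$K$-good} if
\[
1/K\le s\le1,\qquad\|\theta_{-1}\|\le K,\qquad\psi(s)|\theta_1|\le K,
\]
and either $s=1$ or $\psi(s)|\theta_1|\ge1/K$. Call $\psi$ \emph{$\Lambda$-steep at $s$} if $\log\psi(t)-\Lambda t$ is nondecreasing on $(0,\min\{1,2s\}]$.

\begin{lemma}\label{lem:step}
Given $K\ge1$, $N\ge p$ and $\varepsilon>0$, there are $K'\ge1$ and $\Lambda>0$, not depending on $\psi$, with the following property. Let $(s,\theta)$ be $K$-good and let $\psi$ be $\Lambda$-steep at $s$. For $N$ samples from $Q_\theta$, let $s'$ be the largest value of $U$ and let $\theta'$ be OLS. Then:
\begin{enumerate}
\item[(i)] the law of $s'/s$ is within total variation $\varepsilon$ of that of the maximum of $N$ independent uniform variables on $(0,1)$;
\item[(ii)] $(s',\theta')$ is $K'$-good with probability at least $1-\varepsilon$.
\end{enumerate}
\end{lemma}

\begin{proof}
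Let $\phi$ be the standard normal density. On $(0,1)\times\mathbb S\times[-w,w]$, an accepted triple $(U,g,y)$ has density proportional to
\[
\phi\big(y-\psi(U)\theta_1-\sqrt{1-\psi(U)^2}\,g^\top\theta_{-1}\big).
\]
Let $Q^\circ$ have density proportional to $\phi(y-g^\top\theta_{-1})\one\{U<s\}$. The total mass of this last function is bounded below over all $K$-good pairs. Take $\Lambda>K^2$.
\begin{itemize}
\item If $U\le s-\Lambda^{-1/2}$, then $\psi(U)\le e^{-\sqrt\Lambda}$ and $\psi(U)|\theta_1|\le Ke^{-\sqrt\Lambda}$.
\item If $U\ge s+\Lambda^{-1/2}$, then $s<1$ and $\psi(U)|\theta_1|\ge e^{\sqrt\Lambda}/K$.
\end{itemize}
The remaining values of $U$ have measure at most $2\Lambda^{-1/2}$. So the $L^1$ distance between the two functions tends to zero as $\Lambda\to\infty$, uniformly in $\psi$ and $(s,\theta)$. For large $\Lambda$, the two laws of the whole batch are within total variation $\varepsilon/2$. This proves (i). It remains to prove (ii) under $Q^\circ$, with failure probability $\varepsilon/2$.

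Under $Q^\circ$, the variable $U$ is uniform on $(0,s)$ and independent of $(g,y)$. The density of $(g,y)$ with respect to the uniform law is bounded over all $K$-good pairs. Number the samples so that $U_1=s'$. Let $X^\circ$ have rows $(\one\{i=1\},g_i^\top)$, and let $\vartheta$ be OLS of $y$ on $X^\circ$. Almost surely $g_2,\dots,g_N$ span $\R^{p-1}$, so $X^\circ$ has rank $p$. The vector $\vartheta_{-1}$ depends only on samples $2,\dots,N$, and $\vartheta_1=y_1-g_1^\top\vartheta_{-1}$ is almost surely nonzero.

By the density bound, there is $\delta>0$, not depending on $\psi$, $\Lambda$ or $(s,\theta)$, such that with probability at least $1-\varepsilon/2$ each of
\[
\sigma_{\min}(X^\circ),\qquad|\vartheta_1|,\qquad s',\qquad s-s',\qquad s'-\max_{i>1}U_i
\]
is at least $\delta$. On this event $\|\vartheta\|\le w\sqrt N/\delta$. Moreover, $\psi(U_i)\le e^{-\Lambda\delta}$ for all $i$, and $\psi(U_i)/\psi(s')\le e^{-\Lambda\delta}$ for $i>1$.

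Divide the first column of the true design matrix by $\psi(s')$. The result differs from $X^\circ$ by at most $e^{-\Lambda\delta}$ in each entry, and its OLS vector is $(\psi(s')\theta_1',\theta_{-1}')$. For large $\Lambda$, this vector is within $\delta/2$ of $\vartheta$. Thus (ii) holds with $K'=1+(2+w\sqrt N)/\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:diverge}]
Choose $K_0\ge1$ with $\P(\|\hat\theta^0\|>K_0)\le\varepsilon/4$. Apply Lemma~\ref{lem:step} recursively to $(K_k,N_k,\varepsilon_k)$, with $\varepsilon_k=2^{-k-3}\varepsilon$, to obtain $K_{k+1}$ and $\Lambda_k$. None of these numbers depends on $\psi$.

Let $B_0,B_1,\dots$ be independent, with $B_j$ the maximum of $N_j$ independent uniform variables, and put $\tilde s_k=\prod_{j<k}B_j$. This sequence decreases, and
\[
\E\tilde s_k=\prod_{j<k}\frac{N_j}{N_j+1}\longrightarrow0
\]
because $\sum_j1/N_j=\infty$. So $\tilde s_k\to0$ almost surely. By Egorov's theorem, there are positive numbers $1=\beta_0>\beta_1\ge\beta_2\ge\cdots$ tending to zero such that $\P(\tilde s_k\le\beta_k\text{ for all }k)\ge1-\varepsilon/4$.

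For $k\ge1$, enlarge $\Lambda_k$ so that $\exp\big(\Lambda_k(\min\{1,2\beta_k\}-\beta_k)\big)\ge K_k\tau_k$. The conclusion of the lemma is preserved. Define
\[
\Lambda(t)=\max\{\Lambda_k:t\le2\beta_k\},\qquad\psi(s)=\frac12\exp\Big(-\int_s^1\Lambda(t)\,dt\Big).
\]
For $t\in(0,1]$, the maximum is over a finite nonempty set. The function $\psi$ is $\Lambda_k$-steep at every $s\le\beta_k$, and $\psi(\beta_k)\le1/(K_k\tau_k)$ for $k\ge1$.

Run retraining on this design. Let $s_0=1$, and let $s_{k+1}$ be the largest $U$ accepted in round $k$. The pair $(s_0,\hat\theta^0)$ is $K_0$-good except with probability $\varepsilon/4$. Suppose that $(s_k,\hat\theta^k)$ is $K_k$-good and $s_k=\tilde s_k\le\beta_k$. By Lemma~\ref{lem:step}, we can couple round $k$ with $B_k$ so that, except with probability $2\varepsilon_k$, we have $s_{k+1}=\tilde s_{k+1}$ and the new pair is $K_{k+1}$-good.

The total failure probability is at most $\varepsilon/4+\varepsilon/4+2\sum_k\varepsilon_k=\varepsilon$. Outside the failure event, every $k\ge1$ has $s_k\le\beta_k<1$, and so $|\hat\theta^k_1|\ge1/(K_k\psi(s_k))\ge\tau_k$.
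\end{proof}

\subsection{Regular and Fixed Designs}

We use Theorem 4 of \citet{mourtada}, with exponent one. Suppose that $\E xx^\top=I$ and $\P(|e^\top x|\le t)\le C_0t$ for all unit $e$ and $t>0$. If $N\ge6p$, then the smallest eigenvalue of $N^{-1}\sum_ix_ix_i^\top$ satisfies
\begin{equation}\label{eq:mourtada}
\P(\lambda_{\min}\le t)\le(C_1t)^{N/6},\qquad0<t<1,
\end{equation}
where $C_1$ depends only on $C_0$.

\begin{proof}[Proof of Theorem~\ref{thm:regular}]
OLS is equivariant under linear changes of the covariates, so assume $\Sigma=I$. Fix $\theta=\tau e_1$, with $\tau\ge0$ and $\|e_1\|=1$. Write $Q,G,M$ for $Q_\theta,G(\theta),M(\theta)$.

\emph{Step 1: the accepted design.}
Let $J=I+\tau e_1e_1^\top$ and $\tilde x=Jx$. For a unit vector $e_2\perp e_1$, the projection of $\tilde x$ on $(e_1,e_2)$ is $\tilde s=((1+\tau)s_1,s_2)$. We have $u=\bar\tau\tilde s_1$, where $\bar\tau=\tau/(1+\tau)$.

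Markov's inequality gives $a_w(u)\le C(1+w)^{12}(1+|u|)^{-12}$. Also $(1+\|s\|)(1+\tau|s_1|)\ge1+\|\tilde s\|$. By \eqref{eq:regular}, under the measure $a(u)\,\nu(dx)$ the density of $\tilde s$ is at most
\[
C(1+\tau)^{-1}(1+\|\tilde s\|)^{-12}.
\]
If $\|\tilde s\|\le1/\kappa$, then $|u|\le1$ and $a(u)\ge c$. In that case \eqref{eq:regular} also gives $\P(w(x)\le2\kappa^2\mid s)\ge1/2$. So on this disk the density is at least $c(1+\tau)^{-1}$, even after restricting to $\{w(x)\le2\kappa^2\}$. Integrating,
\begin{equation}\label{eq:A}
\frac c{1+\tau}\le A(\theta)\le\frac C{1+\tau}.
\end{equation}
Every unit vector $e$ lies in the span of $e_1$ and some $e_2$. So under $Q$, the variable $e^\top\tilde x$ has density at most $C$, eighth moment at most $C$ and second moment at least $c$. Hence $cI\preceq JGJ\preceq CI$. It follows that $\|\delta\|\le C(1+\tau)\|\delta\|_G$ for all $\delta$. It also follows that the unit marginals of $\bar x=G^{-1/2}x$ have bounded densities and eighth moments.

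\emph{Step 2: the gain.}
Let $g=\|M-\theta\|_G^2$. By Step 1 and Lemma~\ref{lem:gauss}, applied with $\bar w=2\kappa^2$,
\[
\theta^\top G(\theta-M)=Q[u(u-T(u))]\ge c\bar\tau^2,\qquad\|\theta\|_G^2=Q[u^2]\le C\bar\tau^2 .
\]
Cauchy--Schwarz gives $g\ge c\bar\tau^2$. Moreover, $\|M\|_G^2\le Q[T(u)^2]\le C$.

\emph{Step 3: the noise.}
Put $\eta=\theta'-M$ and $\chi=y-x^\top M$. Then $Q[\bar x\chi]=0$. Writing $\chi=(y-T(u))+T(u)-x^\top M$, we get $Q[\chi^8]\le C$ from Lemma~\ref{lem:gauss} and Step 1. Hence
\[
\E\Big\|\frac1N\sum_i\bar x_i\chi_i\Big\|^4\le\frac{3\,Q[\|\bar x\|^4\chi^4]}{N^2}\le\frac{Cp^2}{N^2}.
\]
For $N\ge15p$, \eqref{eq:mourtada} applied to $\bar x$ gives $\E\lambda_{\min}^{-4}\le C$. Since $\|\eta\|_G\le\lambda_{\min}^{-1}\|N^{-1}\sum_i\bar x_i\chi_i\|$, Cauchy--Schwarz yields $\E\|\eta\|_G^2\le Cp/N$.

\emph{Step 4: a Lyapunov function.}
Let $V=A^{-2}$ and $\Phi=V-V(0)$. We claim that
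\begin{equation}\label{eq:V}
V(\theta')\le V(\theta)\big(e^{-g}+C\|\eta\|_G^2\big).
\end{equation}
If $\|\eta\|_G\le1$, this follows from \eqref{eq:em}. Otherwise, Steps 1 and 2 give $1+\|\theta'\|\le C(1+\tau)\|\eta\|_G$, and the claim follows from \eqref{eq:A}.

Since $A$ is largest at $0$, \eqref{eq:em} gives $V(0)\le V(M)\le V(\theta)e^{-g}$. Thus
\[
\Phi(\theta)\ge V(\theta)(1-e^{-g})\ge c\tau^2 .
\]
Conversely, $F(u)\le u^2/2$ gives $A(0)-A(\theta)\le\tau^2/2$. With \eqref{eq:A}, this shows that $\Phi(\theta)\le C\tau^2$ for $\tau\le1$. For $\tau>1$, the same bound follows from \eqref{eq:A} alone. In particular, $V(\theta)(1-e^{-g})\ge c\,\Phi(\theta)$. Taking expectations in \eqref{eq:V},
\[
\E\Phi(\theta')\le(1-c)\Phi(\theta)+\frac{Cp}N\big(\Phi(\theta)+V(0)\big)\le\gamma\Phi(\theta)+\frac{Cp}N,
\]
with $\gamma=1-c/2$, once $N/p$ is large enough. Iterating, and using $c\|\theta\|^2\le\Phi(\theta)\le C\|\theta\|^2$, proves the upper bound.

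\emph{Step 5: the lower bound.}
Let $\varsigma(x)=\Var_Q(y\mid x)$. Conditioning on the accepted covariates gives $\E\|\theta'\|^2\ge\E\sum_i\varsigma(x_i)\|S^{-1}x_i\|^2$. Since $\sum_ix_i^\top S^{-1}x_i=p$, Cauchy--Schwarz yields
\[
p^2\le\E\|\theta'\|^2\cdot N\,Q\big[\|x\|^2/\varsigma(x)\big].
\]
By Lemma~\ref{lem:gauss}(iii) and Step 1, $Q[\|x\|^2/\varsigma(x)]\le C\,Q[\|\tilde x\|^2(1+|\tilde s_1|)^2]\le Cp$. Hence $\E\|\theta'\|^2\ge cp/N$ for every $\theta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fixed}]
Dividing \eqref{eq:fixed} by $N_k$ gives $\E\|\hat\theta^{k+1}\|_\Sigma^2\le\rho^2\,\E\|\hat\theta^k\|_\Sigma^2+p\rho/N_k$. Iterating this inequality proves the claim.
\end{proof}

\end{document}
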